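# Checking the Mixing Time Matters: Nearly Tight Query Bounds for Effective Resistance without a Spectral Promise

Claude

*Autonomous unpublished manuscript*

## Abstract

Local algorithms for the effective resistance $R(s,t)$, such as BiSPER of Cui, Wang and Wei, take a bound on the mixing time as input. If the bound is false, they can return a wrong value without warning. We determine how many queries it takes to remove this trust.

An estimator is *checked* if it is accurate on graphs of relaxation time at most $\tau$, and on every other connected graph it is either accurate or declines to answer. We consider simple unweighted graphs of known size, with degree and neighbor queries at arbitrary nodes. For additive error $\epsilon\le1$, and for $\tau$ and the number of edges $m$ above an absolute constant, the worst-case query complexity of checked estimation is

$$\tilde\Theta\left(\min\left\{m,\ \frac{\tau}{\epsilon^{2/3}}+\frac{m^{1/2}\,\tau^{5/8}}{\epsilon^{1/4}}\right\}\right).$$

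The term $\tau/\epsilon^{2/3}$ is the known optimum when the bound is trusted. The last term is new. Its lower bound loses no logarithmic factor and holds on graphs of maximum degree 7. At constant error, it forces $\Omega(m)$ queries already when $\tau=m^{4/5}$. The matching algorithm can also be run without being given any $\tau$.

## 1 Introduction

For two nodes $s,t$ of a connected undirected graph with Laplacian $\mathbf L$, the effective resistance (ER) is

$$R(s,t)=\boldsymbol\chi^\top\mathbf L^+\boldsymbol\chi,\qquad \boldsymbol\chi=\boldsymbol e_s-\boldsymbol e_t .$$

Local algorithms [1, 2, 3] expand it in powers of the transition matrix $\mathbf P=\mathbf A\mathbf D^{-1}$ and estimate the truncated sum

$$R_{L_{\max}}(s,t)=\sum_{j=0}^{L_{\max}}\boldsymbol\chi^\top\mathbf D^{-1}\mathbf P^{j}\boldsymbol\chi .$$

Let $\lambda$ be the largest modulus of a nontrivial eigenvalue of $\mathbf P$. A length $L_{\max}=\tilde O(1/(1-\lambda))$ suffices for additive error $\epsilon$. With this length supplied, the BiSPER algorithm of Cui, Wang and Wei [1] takes time

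$$\tilde O\left(\min\left\{\frac{L_{\max}^{7/3}}{\epsilon^{2/3}},\ \frac{L_{\max}^3}{\epsilon^2d^2},\ mL_{\max}\right\}\right),\qquad d=\min\{d(s),d(t)\}.$$

Cui, Wei and Yang [4] later showed that $\tilde\Theta(\min\{m,\tau/\epsilon^{2/3}\})$ queries are necessary and sufficient for a worst-case pair, when the relaxation time is promised to be at most $\tau$.

**Our Motivations.** The central observation of [1] is that this promise fails in practice. Its authors report that earlier experiments on the Facebook graph used $\lambda=0.9$ and $\lambda=0.9192$, whereas the true value is $0.9992$. Those experiments therefore used lengths below 100 in place of 14,546. In an example of [1], truncating at length 100 gives $0.1517$ for a resistance of about $0.1816$. The remedy in [1] is to compute $\lambda$ with a global eigenvalue solver, which reads the whole graph.

One would like an improved BiSPER that notices a wrong $L_{\max}$, or finds a correct one by itself. It need not compute $\lambda$ to do so, since it only has to rule out bottlenecks that move one resistance by $\epsilon$. We ask how few queries such an algorithm can make on the graphs that do mix rapidly.

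### 1.1 Our Contributions

Let

$$\Phi(m,\tau,\epsilon)=\min\left\{m,\ \frac{\tau}{\epsilon^{2/3}}+\frac{m^{1/2}\tau^{5/8}}{\epsilon^{1/4}}\right\}.$$

The following statements are in the query model of Section 2, for $\epsilon\le1$ and for $m,\tau$ above an absolute constant.

First, every checked estimator needs $\Omega(\min\{m,\ m^{1/2}\tau^{5/8}\epsilon^{-1/4}\})$ queries on some bounded-degree graph with $1/(1-\lambda)\le\tau$ (Theorem 4.1). The cost is paid on an input for which the supplied mixing bound is true. Hence no checked algorithm has a guarantee of the form $\mathrm{poly}(L_{\max},1/\epsilon,\log m)$.

Second, we give a checked estimator with $\tilde O(\Phi)$ expected queries (Theorem 4.3). The exponents $1/2$, $5/8$ and $1/4$ are therefore exact. Doubling $\tau$ gives an algorithm that needs no spectral information and is accurate on every connected graph (Corollary 4.4).

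The main ingredient of the algorithm is a mixing test with $\tilde O(\sqrt{m\tau/\delta}+\tau/\delta)$ queries (Theorem 4.2). It accepts graphs of relaxation time at most $\tau$. It rejects if a certain walk of expected length $\tilde O(\tau)$ from a given node ends more than $\delta$ away from stationarity in $\ell_1$ distance.

## 2 Preliminaries

**Notations.** The input $G=(V,E)$ is simple, connected and unweighted, with $V=\{1,\dots,n\}$ and $m$ edges. In our bounds, $\tilde O$ hides powers of $\log m$.

| Notation | Description |
|---|---|
| $\mathbf A$, $\mathbf D$, $\mathbf L=\mathbf D-\mathbf A$ | adjacency, degree and Laplacian matrices |
| $\pi(v)=d(v)/2m$ | stationary distribution |
| $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ | eigenvalues of $\mathbf P$ |
| $\lambda=\max\{\lambda_2,\lvert\lambda_n\rvert\}$ | the parameter that determines $L_{\max}$ |
| $t_{\rm rel}=1/(1-\lambda_2)$ | relaxation time, at most $1/(1-\lambda)$ |
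| $\mathcal E_H(f)=\sum_{uv\in H}(f(u)-f(v))^2$ | energy on a subgraph $H$, with $\mathcal E=\mathcal E_G$ |
| $\mathbf K(x,y)=(\mathbf K\boldsymbol e_x)(y)$ | probability of moving from $x$ to $y$ under a kernel $\mathbf K$ |

**Problem Definition.** An algorithm receives $n,m,s,t,\epsilon,\tau$. It may ask for the degree or the $i$-th neighbor of any node, so it can also sample uniform nodes. Our lower bounds allow, in addition, adjacency queries for pairs of nodes and uniform edge samples.

The output is a number or the symbol $\bot$. A number is *accurate* if it differs from $R(s,t)$ by less than $\epsilon$, and *wrong* otherwise.

**Definition 2.1 (Checked Estimator).** An algorithm is a checked estimator if it has the following two properties.

- *Soundness.* On every connected graph, it outputs a wrong number with probability at most $1/3$.
- *Completeness.* If $t_{\rm rel}\le\tau$, it outputs an accurate number with probability at least $2/3$.

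Its *cost* is its largest expected number of queries over graphs with at most $m$ edges and $t_{\rm rel}\le\tau$, and over all pairs $s,t$.

An algorithm that is accurate with probability $2/3$ on every connected graph is a checked estimator for every $\tau$.

### 2.1 Probabilistic and Electrical Interpretations

A *lazy step* chooses a uniform edge at the current node and then a uniform endpoint of that edge. Its kernel is $\mathbf W=(\mathbf I+\mathbf P)/2$. Let $\Gamma$ be geometric, with $\Pr(\Gamma=j)=\alpha(1-\alpha)^j$ for $j\ge0$. Taking $\Gamma$ lazy steps gives the PageRank kernel

$$\boldsymbol\Pi=\alpha\sum_{j\ge0}(1-\alpha)^j\mathbf W^j .$$

Both kernels are reversible with respect to $\pi$.

We use three standard electrical facts [5].

- **(E1)** For nodes $a,b$ of a connected subgraph $H$, we have $(f(a)-f(b))^2\le R_H(a,b)\,\mathcal E_H(f)$. Resistance is at most distance.
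- **(E2)** $R(s,t)=\sup_\psi\,[2(\psi(s)-\psi(t))-\mathcal E(\psi)]$. The potential $\varphi$ of the unit current satisfies $\varphi(s)-\varphi(t)=\mathcal E(\varphi)=R(s,t)$.
- **(E3)** Among flows with demand vector $\boldsymbol z$, the electrical flow has the least energy. That energy is $\sup_f(\boldsymbol z^\top f)^2/\mathcal E(f)$.

### 2.2 Key Techniques

Call a pair $\sigma=(\sigma_1,\sigma_2)$ of permutations of $[N]$ *expanding* if every $f:[N]\to\mathbb R$, with mean $\bar f$, satisfies

$$\sum_{u,c}\big(f(u)-f(\sigma_c(u))\big)^2\ge\frac14\sum_u(f(u)-\bar f)^2 .$$

**Lemma 2.2 (Random Expanders, [6]).** A uniformly random pair of permutations is expanding with probability $1-o(1)$ as $N\to\infty$.

**Lemma 2.3 (Carne–Varopoulos Bound, see [5]).** For all nodes $x,y$ and all $j\ge1$,
$$\mathbf W^j(x,y)\le2\sqrt{d(y)/d(x)}\,\exp\left(-\mathrm{dist}(x,y)^2/(2j)\right).$$

**Lemma 2.4 (Forward Push, [7]).** Let $\theta>0$. Let $\boldsymbol x\ge0$ be an explicit vector with $\|\boldsymbol x\|_1\le1$, supported on nodes of known degree. With $O(1/\theta)$ queries one can compute $\boldsymbol p,\boldsymbol r\ge0$ such that $\boldsymbol\Pi\boldsymbol x=\boldsymbol p+\boldsymbol\Pi\boldsymbol r$ and $\boldsymbol r(v)\le\theta d(v)$ for all $v$.

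Appendix C recalls the short proof of Lemma 2.4.

## 3 Related Works

Earlier work falls into three groups: estimation under a mixing promise, lower bounds without one, and tests of mixing.

### 3.1 Promise-Based Methods

Peng et al. [2] and Yang and Tang [3] estimate the truncated sum by sampling walks. BiSPER [1] and the algorithms of [8, 9] combine sampling with forward push.

The best query bounds are those of Cui, Wei and Yang [4], who reduce ER to powers of the PageRank kernel and prove a matching lower bound. Our estimation phase follows their method. The term $\tau/\epsilon^{2/3}$ is theirs in both directions, and we include proofs of it only to keep the paper self-contained. All of these guarantees assume a correct bound on the spectral gap.

### 3.2 Lower Bounds without a Promise

Cai, Chen and Peng [10] prove an $\Omega(n)$ bound at constant error. Their graphs have relaxation time $\Theta(n)$, and [11] derives an $\Omega(\tau)$ bound from them.

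Birthday arguments on random regular graphs give $\Omega(\sqrt n)$ bounds for testing expansion [12] and for finding an $s$–$t$ path [13]. Our lower bound also hides a disconnection in a random regular graph. However, it must handle algorithms that go well beyond the birthday threshold and see many cycles.

### 3.3 Mixing Tests

Collision statistics are the usual tool for testing mixing and expansion [14, 15, 16]. Ben-Hamou, Oliveira and Peres [17] count intersections of whole trajectories. Given $m$, they estimate the $\ell_2$ mixing time $t_x$ from a node $x$, at a fixed accuracy, in $\tilde O(t_x^{3/4}\sqrt m)$ steps. Their lower-bound graphs use paths of length $\sqrt{t_{\rm rel}}$, as ours do.

Our application needs square-root dependence on both $\tau$ and $1/\delta$. The test borrows three devices:

- growing a set and then aiming walks at it, as in [13];
- the growth rule of internal diffusion-limited aggregation [18];
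- sampling edges through a pool of uniform nodes, as in [19].

| Method | Mixing bound | Queries for a worst-case pair |
|---|---|---|
| AMC / GEER [3] | trusted | $\tilde O(L_{\max}^3/\epsilon^2)$ |
| BiSPER [1] | trusted | $\tilde O(L_{\max}^{7/3}/\epsilon^{2/3})$ |
| Cui, Wei and Yang [4] | trusted | $\tilde\Theta(\min\{m,\ \tau/\epsilon^{2/3}\})$ |
| Reading the graph | not needed | $O(m)$ |
| **This paper** | checked, or not given | $\tilde\Theta(\min\{m,\ \tau/\epsilon^{2/3}+m^{1/2}\tau^{5/8}/\epsilon^{1/4}\})$ |

## 4 Our Approach

### 4.1 High Level Idea

Suppose that the current leaves $s$ through $k$ parallel paths of length $\ell$, which enter a well-connected core. Relaxation time $\tau$ permits $\ell\approx\sqrt\tau$. If one path secretly enters a dead end, the resistance grows by about $\ell/k^2$. This matters for $k$ as large as $\tau^{1/4}/\epsilon^{1/2}$.

We build the core from $N\approx m/\tau$ pieces, each of which takes about $\tau$ queries to cross. A dead end with $N/k$ pieces shows no cycle until about $\sqrt{N/k}$ of them have been explored. There are $k$ candidates for the dead end, so the total cost should be

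$$\tau\cdot k\sqrt{N/k}\approx\sqrt{m\tau k}\approx m^{1/2}\tau^{5/8}\epsilon^{-1/4}.$$

The resistance of the random graph can fluctuate by more than $\epsilon$. The proof therefore couples each rapidly mixing graph with a graph that has a dead end, gives the same answers to the queries, and has larger resistance.

The algorithm shows that this example is the worst one. If the walks from $s$ and $t$ end within $\ell_1$ distance $\delta$ of $\pi$, the truncation error is $\tilde O(\delta^2\sqrt\tau)$ on every graph. If they do not, the graph contains a set that traps walks, and a start inside the trap can be found by sampling. A trap of stationary mass at most $\beta$ is then detected with $\tilde O(\sqrt{\beta m\tau}+\tau)$ queries.

### 4.2 The Hard Graphs

Let $\ell$ be even and $g=\ell^2$. Let $k$ be a power of two with $2\le k\le N/2$. Fix a simple 3-regular expander $X$ on $g$ nodes. All resistances in $X$ are bounded by an absolute constant. For a pair $\sigma$ of permutations of $[N]$, define $G(\sigma)$ as follows.

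1. There are $N$ *hubs*. Each hub forms a triangle with two private nodes.
2. Each hub $u$ owns four copies $X^{\rm out}_{u,c}$, $X^{\rm in}_{u,c}$ ($c=1,2$) of $X$. One edge joins $u$ to a fixed node of each copy.
3. One node of each copy is its *door*. A *link* joins the door of $X^{\rm out}_{u,c}$ to the door of $X^{\rm in}_{\sigma_c(u),c}$. It comes last in both adjacency lists.
4. The nodes $s$ and $t$ are the roots of two complete binary trees with $k$ leaves each. The leaves under $s$ are joined to hubs $1,\dots,k$, and the leaves under $t$ to hubs $k+1,\dots,2k$, by disjoint paths with $\ell$ edges.

The paths are called *leads* and the hubs $1,\dots,2k$ are called *terminals*. Items 1–3 form the *core*. The graph is simple and has maximum degree at most 7. Its number of edges lies between $6Ng$ and $10Ng$. Neither this number nor the node set depends on $\sigma$ or on the doors.

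### 4.3 Testing Phase

Assume $1\le\tau\le m$, and set

$$\Lambda=\lceil\log_22m\rceil,\quad T=\lceil4\tau\Lambda\rceil,\quad S=20\Lambda(T+1),\quad\alpha=\frac1{1000S},\quad J=5\cdot10^6\Lambda^2 .$$

Answers to queries are stored, so no query is repeated. The first procedure grows a set of edges around $x$ and checks whether long walks from $x$ end in that set too often.

> **Algorithm 1: Trap-Test$(x,\beta)$**
>
> 1. Set $q=\lceil\sqrt{\beta m\tau}/4\rceil$ and $F=\emptyset$.
> 2. Repeat $q$ times: run a lazy walk from $x$ until it chooses an edge outside $F$, and add that edge to $F$. If it chooses no such edge within $S$ steps, reject.
> 3. Draw $\lceil10^4\Lambda\beta m/q\rceil$ independent edges, each by moving from $x$ with kernel $\boldsymbol\Pi\mathbf W^T\boldsymbol\Pi$ and choosing a uniform incident edge.
> 4. Reject if the fraction of them in $F$ exceeds $0.6q/(\beta m)$. Otherwise accept.

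The second procedure supplies the starting nodes.

> **Algorithm 2: Mix-Test$(a,\delta)$**
>
> For each scale $\beta\in\{2^{-1},2^{-2},\dots,2^{-\lceil\log_2(1/\delta)\rceil}\}$, set $\mu=\beta/(32\Lambda)$ and run $1000\Lambda$ independent rounds of the following.
>
> 1. For each $0\le j<J$, draw $\lceil1/\mu\rceil$ *seeds* from $\boldsymbol\Pi^j\boldsymbol e_a$.
> 2. Draw a pool of $\lceil100\sqrt{m/\mu}\rceil$ independent uniform nodes and query their degrees.
> 3. Draw $\lceil64/\mu\rceil$ more seeds, each by choosing a pool member proportionally to its degree and taking one lazy step.
> 4. Run Trap-Test$(x,\beta)$ for every seed $x$.
>
> Accept if every call accepts. Otherwise reject.

### 4.4 Estimation Phase

In place of a sharp truncation we use the following quantity, which is defined on every graph:

$$\tilde R=\frac{1-\alpha}{2\alpha}\sum_{j=1}^{2J}\boldsymbol\chi^\top\mathbf D^{-1}\boldsymbol\Pi^j\boldsymbol\chi .$$

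> **Algorithm 3: Checked-ER$(s,t,\tau,\epsilon)$**
>
> 1. If $m$ is below a suitable absolute constant, or $\Phi(m,\tau,\epsilon)=m$, read the graph and return $R(s,t)$.
> 2. Set $\rho=\Lambda\sqrt{200J/\alpha}$ and $\delta=\frac1{10}\sqrt{\epsilon/\rho}$.
> 3. If Mix-Test$(s,\delta)$ or Mix-Test$(t,\delta)$ rejects, return $\bot$.
> 4. Estimate $\tilde R$ within $\epsilon/2$ by pushes and walks (Lemma C.2), and return the estimate.

### 4.5 Theoretical Analysis

We first state the lower bound.

**Theorem 4.1 (Lower Bound).** There is an absolute constant $\tau_0$ such that the following holds for all $m,\tau\ge\tau_0$ and $0<\epsilon\le1$. Every checked estimator makes

$$\Omega\left(\min\left\{m,\ \frac{m^{1/2}\tau^{5/8}}{\epsilon^{1/4}}\right\}\right)$$

queries in expectation on some graph with at most $m$ edges, maximum degree at most 7, and $1/(1-\lambda)\le\tau$. This holds even if pair queries and uniform edge samples are allowed.

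The next two theorems analyze the algorithms.

**Theorem 4.2 (Mixing Test).** Let $m$ exceed an absolute constant, let $1\le\tau\le m$, and let $m^{-2}\le\delta\le1/2$. On every connected graph, Mix-Test$(a,\delta)$ makes $\tilde O(\sqrt{m\tau/\delta}+\tau/\delta)$ queries in expectation. Moreover:

- if $t_{\rm rel}\le\tau$, it accepts with probability at least $1-m^{-3}$;
- if $\|\boldsymbol\Pi^J\boldsymbol e_a-\pi\|_1>\delta$, it rejects with probability at least $1-m^{-3}$.

**Theorem 4.3 (Correctness and Query Complexity).** For $\tau\ge1$ and $0<\epsilon\le1$, Checked-ER is a checked estimator, and both of its failure probabilities are at most $m^{-2}$. It makes $\tilde O(\Phi(m,\tau,\epsilon))$ queries in expectation on every connected graph.

**Corollary 4.4 (Nearly Tight Complexity).** Let $0<\epsilon\le1$.

1. For $m,\tau$ above an absolute constant, the optimal cost of a checked estimator is $\Omega(\Phi(m,\tau,\epsilon))$ and $\tilde O(\Phi(m,\tau,\epsilon))$.
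2. There is an algorithm that is not given $\tau$ and is accurate with probability at least $1-1/m$ on every connected graph. It makes $\tilde O(\Phi(m,t_{\rm rel},\epsilon))$ queries in expectation.

The proofs are in Appendices A–D.

### 4.6 Discussions and Comparison with Other Methods

On the graphs of Theorem 4.1, the length prescribed in [1] is $L_{\max}=O(\tau\log(\tau/\epsilon))$. Three consequences follow.

- **Locality depends on trust.** For fixed $\tau\ge\tau_0$ and fixed $\epsilon$, BiSPER makes a constant number of queries on these graphs. Checked estimation costs $\tilde\Theta(\sqrt m)$.
- **Linear cost starts earlier.** A checked estimator needs $\Omega(m)$ queries once $\tau\ge\max\{\tau_0,\ m^{4/5}\epsilon^{2/5}\}$. At constant error, the bounds of [4, 10, 11] become linear only when $\tau=\Omega(m)$.
- **Checking is free at very high precision.** When $\epsilon\le\tau^{9/10}m^{-6/5}$, the term $\tau/\epsilon^{2/3}$ dominates. Checked and trusted estimation then have the same worst-case query complexity up to logarithmic factors.

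## 5 Conclusion

Under a mixing promise, BiSPER can be improved to $\tilde O(\tau/\epsilon^{2/3})$ queries. Making it safe against a false promise adds $m^{1/2}\tau^{5/8}\epsilon^{-1/4}$ queries, up to logarithmic factors and the cap of $m$, and no algorithm avoids this cost.

Our bounds count queries for a worst-case pair. We have not optimized the running time, the logarithmic factors, or the dependence on the endpoint degrees. The algorithm uses the value of $m$ and uniform node samples, and we leave open whether either can be removed.

## A Proof of Theorem 4.1

We first establish the electrical properties of $G(\sigma)$. They hold for every choice of doors. For a function $f$ on the nodes, $\bar f$ denotes its mean over the hubs.

**Lemma A.1 (Spectral Gap).** There is an absolute constant $C_1$ such that, for every expanding $\sigma$ and every $f$,

$$\sum_{v\text{ hub or door}}(f(v)-\bar f)^2\le C_1\,\mathcal E_{\rm core}(f).\tag{1}$$

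Moreover, $G(\sigma)$ satisfies $1/(1-\lambda)\le C_1\ell^2$.

*Proof.* A link, its two copies of $X$, and their two edges to hubs form a subgraph in which all resistances are $O(1)$. These subgraphs are edge-disjoint. By (E1),
$$\sum_{u,c}(f(u)-f(\sigma_c(u)))^2=O(\mathcal E_{\rm core}(f)).$$
Expansion now gives (1) for the hubs. Comparing each door with its hub by (E1) gives it for the doors.

Next we show that every function $F$ satisfies

$$\sum_vd(v)F(v)^2=O(\ell^2)\Big(\sum_{u\text{ hub}}F(u)^2+\mathcal E(F)\Big).\tag{2}$$

A copy of $X$ or a triangle has at most $\ell^2$ nodes, each at resistance $O(1)$ from its hub. A lead has $\ell$ nodes besides its hub, each at resistance at most $\ell$ from the hub. Applying (E1) inside each of these pieces bounds their contribution to (2). This includes the leaves of the trees.

For an internal tree node $v$ with child $w$, we have $F(v)^2\le\frac32F(w)^2+3(F(v)-F(w))^2$. Averaging over the two children and summing over $v$ gives
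$$\sum_{\rm internal}F^2\le3\sum_{\rm leaves}F^2+6\,\mathcal E(F).$$
This proves (2).

Taking $F=f-\bar f$ and using (1) gives $1-\lambda_2=\Omega(\ell^{-2})$. For $\lambda_n$, let $\mathcal E^+(f)=\sum_{uv\in E}(f(u)+f(v))^2$ and take $F=|f|$, so that $\mathcal E(F)\le\mathcal E^+(f)$. In the triangle $u,a,b$ of a hub $u$,
$$2f(u)=(f(u)+f(a))+(f(u)+f(b))-(f(a)+f(b)).$$
Hence $\sum_{u\text{ hub}}f(u)^2\le\mathcal E^+(f)$, and (2) gives $1+\lambda_n=\Omega(\ell^{-2})$. ∎

Let $\varphi$ be the potential of the unit $s$–$t$ current in $G(\sigma)$. For $i\le k$, let $I_i$ be the current entering hub $i$ through its lead.

**Lemma A.2 (Balanced Currents).** If $\sigma$ is expanding, then

$$\ell\sum_{i=1}^k\Big(I_i-\frac1k\Big)^2+\mathcal E_{\rm core}(\varphi)\le\frac{2C_1}k .$$

*Proof.* Let $E_0$ be the energy of the evenly split unit flow in one tree. By Cauchy–Schwarz on each level, every unit flow from the root to the leaves has energy at least $E_0$.

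Send $1/k$ along every lead. The resulting demand on the core sums to zero, is supported on hubs, and has squared norm $2/k$. By (E3) and (1), it can be routed in the core with energy at most $2C_1/k$. Thus $R(s,t)\le2E_0+2\ell/k+2C_1/k$.

The electrical flow spends at least $2E_0$ in the trees and at least $\ell/k$ on the leads of $t$. It spends exactly $\ell/k+\ell\sum_i(I_i-1/k)^2$ on the leads of $s$, and $\mathcal E_{\rm core}(\varphi)$ in the core. Comparing the two totals proves the lemma. ∎

Let $B$ be a set of hubs containing exactly one terminal $i$, where $i\le k$. A *splitting* of $\sigma$ along $B$ is a pair $\sigma'$ of permutations such that:

- $\sigma'_c(B)=B$ for $c=1,2$;
- $\sigma'_c(u)=\sigma_c(u)$ whenever $u$ and $\sigma_c(u)$ lie on the same side of $B$.

Splittings exist because a permutation moves equally many elements into and out of $B$. Let $Z$ be the set of doors that belong to hubs outside $B$ and are linked in $G(\sigma)$ to doors of hubs in $B$.

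**Lemma A.3 (Effect of a Dead End).** Let $\sigma$ be expanding and let $\sigma'$ be a splitting along $B$. With the same doors in both graphs,

$$R_{G(\sigma')}(s,t)\ge R_{G(\sigma)}(s,t)+\ell I_i^2-2\sum_{w\in Z}(\varphi(w)-\bar\varphi)^2 .$$

*Proof.* Define $\psi$ as follows. On lead $i$, and on the hubs of $B$ with their triangles and copies, it equals the value of $\varphi$ at the leaf of lead $i$. Elsewhere it equals $\varphi$.

In $G(\sigma')$, the function $\psi$ has zero energy on lead $i$ and on the part owned by $B$. The new links outside $B$ form a matching on $Z$. Therefore
$$\mathcal E_{G(\sigma')}(\psi)\le\mathcal E_{G(\sigma)}(\varphi)-\ell I_i^2+2\sum_{w\in Z}(\varphi(w)-\bar\varphi)^2 .$$
Since $\psi$ agrees with $\varphi$ at $s$ and $t$, the claim follows from (E2). ∎

We turn to what an algorithm can learn. Strengthen the oracle so that it reveals the full adjacency list of each node named in a query. To model edge samples, give each edge a fixed slot, with one slot for each link $(u,c)$. The algorithm's coins choose a uniform slot, and the oracle returns its endpoints. A link is *exposed* once it appears in an answer.

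**Lemma A.4 (Cost of a Link).** Fix $\sigma$, and choose the doors independently and uniformly. The expected number of links exposed by the first $q$ queries is at most $9q/g$.

*Proof.* At most $2q$ nodes are named. While the link of a copy is unexposed, its door is uniform among its unnamed nodes. If fewer than $g/2$ of its nodes have been named, naming another one exposes the link with probability at most $2/g$. Such attempts contribute at most $4q/g$ in expectation.

At most $4q/g$ copies ever have $g/2$ named nodes, and each has one link. Finally, an edge sample is a link with probability at most $2N/(6Ng)\le1/g$. ∎

Once the doors and the coins are fixed, the algorithm accesses $\sigma$ only through *requests* for a value $\sigma_c(u)$ or $\sigma_c^{-1}(u)$. There is one request for each exposed link.

Fix a small absolute constant $\eta>0$ and a large absolute constant $\ell_0$. Assume from now on that

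$$\ell\ge\ell_0,\qquad2\le k\le\min\Big\{\eta^2N,\ \tfrac14\sqrt{\ell/\epsilon}\Big\},\qquad K=\lfloor\eta\sqrt{Nk}\rfloor.\tag{3}$$

Then $k\le K\le\eta^2N$.

The *dead-end distribution* on pairs $(B,\sigma')$ is defined as follows. The set $B$ consists of a uniform terminal $i\le k$, together with each nonterminal hub independently with probability $1/k$. The pair $\sigma'$ is uniform among the pairs of permutations that preserve $B$.

**Lemma A.5 (Coupling).** Fix the doors, and fix a deterministic procedure that makes at most $K$ requests. Let $p$ be the probability, for uniform $\sigma$, that $\sigma$ is expanding and the output is accurate for $G(\sigma)$. Under the dead-end distribution, the procedure outputs a wrong number for $G(\sigma')$ with probability at least $0.9(p-0.05)$.

*Proof.* Consider the following experiment.

1. Draw a uniform $\sigma$ and run the procedure. Let $H$ be the multigraph on $[N]$ formed by the exposed links, with their directions and indices $c$ recorded.
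2. Draw $i\le k$ uniformly. Abort if the component of $i$ in $H$ contains another terminal.
3. Let $B$ consist of the component of $i$, together with each terminal-free component independently with probability $1/k$. Isolated hubs count as components.
4. Let $\sigma'$ be a uniform splitting of $\sigma$ along $B$.

No edge of $H$ leaves $B$, so $\sigma'$ extends $H$. The procedure therefore has the same run and the same output on $\sigma'$ as on $\sigma$. Given $\sigma$, each hub is placed in $B$ with probability at most $1/k$.

*Step 1: aborting is rare.* Call a request a collision if its answer is a terminal or an endpoint of an earlier edge of $H$. Each request is a collision with probability at most $(2K+2k)/(N-K)\le8K/N$. The expected number of collisions is thus at most $8\eta^2k$.

Only a collision can merge two components that both contain terminals. Each such merge adds at most two to the number of terminals that share a component with another terminal. So the experiment aborts with probability at most $16\eta^2\le0.01$.

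*Step 2: the resistance grows.* Fix an expanding $\sigma$. By Lemma A.2, the probability that $I_i<1/(2k)$ is at most $8C_1/\ell\le0.01$.

Each door lies in $Z$ with probability at most $1/k$. By (1) and Lemma A.2, the subtracted term in Lemma A.3 has expectation at most $4C_1^2/k^2$. It exceeds $\ell/(8k^2)$ with probability at most $32C_1^2/\ell\le0.01$. Outside these two events,
$$R_{G(\sigma')}(s,t)-R_{G(\sigma)}(s,t)\ge\frac{\ell}{8k^2}\ge2\epsilon .$$
An output that is accurate for $G(\sigma)$ is then wrong for $G(\sigma')$.

*Step 3: the size of $B$ is typical.* Use index 1 for $B$ and index 2 for its complement. On side $j$, let:

- $n_j$ be the number of nonterminal hubs;
- $a_j$ be the number of terminal-free components of $H$;
- $e_j$ be the number of edges of $H$, of which $e_{j,c}$ have index $c$.

Counting spanning trees of the components gives $0\le n_j-a_j\le e_j$. Put $b=|B|=1+a_1+(n_1-a_1)$ and $\Delta=|b-N/k|$. Set $e_1=\Delta=0$ if the experiment aborts.

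We have $\mathbf E[e_1]\le K/k$. Given $H$, the variable $a_1$ is binomial with success probability $1/k$ and between $N-K-2k$ and $N$ trials. Hence
$$\mathbf E[\Delta]\le\sqrt{N/k}+2K/k+3\le2\sqrt{N/k}.$$
By Markov's inequality, with probability at least $0.98$,

$$e_1\le100\eta\sqrt{N/k}\qquad\text{and}\qquad\Delta\le200\sqrt{N/k}.\tag{4}$$

*Step 4: comparing the two distributions.* A pair $(B,\sigma')$ determines $H$. We claim that, given $(H,B)$, the experiment makes $\sigma'$ uniform among the extensions of $H$ that preserve $B$.

To see this, compose each $\sigma_c$ on the left with a permutation that preserves $B$ and fixes the exposed values of $\sigma_c$. This operation preserves the conditional law of $\sigma$ and maps splittings bijectively to splittings. It also acts transitively on the extensions that preserve $B$, which proves the claim.

The dead-end distribution has the same conditional law, so it suffices to compare the probabilities of $(H,B)$. Write $(x)_j=x(x-1)\cdots(x-j+1)$. For an outcome of the experiment,

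$$\frac{\Pr_{\rm dead}(B,\sigma')}{\Pr_{\rm exp}(B,\sigma')}=\Big(\frac1k\Big)^{n_1-a_1}\Big(1-\frac1k\Big)^{n_2-a_2}\prod_{c=1}^2\frac{(N)_{e_{1,c}+e_{2,c}}}{(b)_{e_{1,c}}\,(N-b)_{e_{2,c}}}.$$

We use the three inequalities
$$(N)_{x+y}\ge(N-K)^x(N)_y\ \ (x+y\le K),\qquad(b)_x\le b^x,\qquad\frac{(N)_y}{(N-b)_y}\ge\Big(\frac N{N-b}\Big)^y .$$
Together with $n_j-a_j\le e_j$, they show that the ratio is at least

$$\Big(\frac{N-K}{kb}\Big)^{e_1}\Big(\frac{N-N/k}{N-b}\Big)^{e_2}\ge\exp\left(-\frac{e_1(2K+k\Delta)+2K\Delta}{N}\right).$$

Under (4), the exponent is $O(\eta)$ in absolute value, so the ratio is at least $0.9$.

By Steps 1–3, with probability at least $p-0.05$ the experiment produces a pair that satisfies (4) and on which the output is wrong. Step 4 transfers this bound to the dead-end distribution. ∎

We can now prove the theorem.

*Proof of Theorem 4.1.* Choose the parameters as follows:

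- $\ell$ is the largest even integer with $\ell^2\le\min\{\tau/C_1,\ \eta^2m/40\}$;
- $N=\lfloor m/(10\ell^2)\rfloor$;
- $k$ is the largest power of two allowed by (3).

If $\tau_0$ is large enough, (3) can be met. For expanding $\sigma$, Lemma A.1 shows that $G(\sigma)$ has all the properties in the theorem.

Suppose that a checked estimator makes at most $\bar q=gK/10^5$ expected queries on each such graph. Stop it with output $\bot$ before it exceeds $100\bar q$ queries or $K$ exposed links. Draw $\sigma$ and the doors uniformly.

Since $N\ge2/\eta^2$, the pair $\sigma$ is expanding with probability at least $0.99$. By Markov's inequality and Lemma A.4, the probability that $\sigma$ is expanding and the run is stopped is at most $0.02$. So with probability at least $0.99\cdot\frac23-0.02=0.64$, the pair is expanding and the stopped algorithm is accurate.

Apply Lemma A.5 for each value of the doors and coins, and average. Under the dead-end distribution, the estimator outputs a wrong number with probability at least $0.9\cdot0.59>0.53$.

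Under that distribution, both $|B|$ and $N-|B|$ tend to infinity in probability as $\eta\to0$, uniformly subject to (3). By Lemma 2.2 applied to each side, $G(\sigma')$ is connected with probability at least $0.99$. Soundness then bounds the probability of a wrong number by $1/3+0.01$, a contradiction.

The estimator therefore needs

$$\Omega(gK)=\Omega\big(\ell^2\sqrt{Nk}\big)=\Omega\big(\min\{m,\ m^{1/2}\ell^{5/4}\epsilon^{-1/4}\}\big)$$

expected queries. Since $\ell=\Theta(\sqrt{\min\{\tau,m\}})$, the theorem follows. ∎

## B Proof of Theorem 4.2

We show that a walk which has not mixed yields a trap, that Trap-Test detects traps, and that the seeds reach them.

**Lemma B.1 (Existence of a Trap).** Suppose $\|\boldsymbol\Pi^J\boldsymbol e_a-\pi\|_1>\delta$, where $m^{-2}\le\delta\le1/2$. Then there are $0\le j<J$ and sets $A,U\subseteq V$ such that:

1. $\boldsymbol\Pi(x,U)\ge0.999$ for every $x\in A$;
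2. $\pi(U)\le\min\{1/2,\ 16\Lambda\pi(A)\}$;
3. $\pi(A)+\boldsymbol\Pi^j(a,A)\ge\delta/(8\Lambda)$.

*Proof.* In this proof, norms of functions are taken with respect to $\pi$. Let $p=1+1/\Lambda$. Every function $u$ has $\|u\|_\infty\le2m\|u\|_1$, and so

$$\|u\|_1^p\le\|u\|_p^p\le2\|u\|_1^p.\tag{5}$$

Let $u_j(x)=\boldsymbol\Pi^j(a,x)/\pi(x)-1$. Each $u_j$ has mean zero. By reversibility, $u_{j+1}(z)=\sum_x\boldsymbol\Pi(z,x)u_j(x)$, so $\|u_j\|_1$ is nonincreasing in $j$.

By (5), $\|u_0\|_p^p\le8$ and $\|u_J\|_p^p\ge m^{-4}$. Since $8e^{-5\Lambda}<m^{-4}$, some $j<J$ satisfies
$$\|u_{j+1}\|_p^p\ge(1-10^{-6}/\Lambda)\,\|u_j\|_p^p .$$
Write $u=u_j$, $v=u_{j+1}$ and $w=\|u\|_1>\delta$.

Consider the Bregman divergence
$$D(y,y')=|y|^p-|y'|^p-p\,\mathrm{sgn}(y')|y'|^{p-1}(y-y').$$
It is nonnegative, and it grows as $y'$ moves away from $y$. If $y\ne0$ and $y'/y\le1/2$, then

$$D(y,y')\ge\big(1-(1+p)2^{-p}\big)|y|^p\ge\big(1-e^{-(\ln2-1/2)/\Lambda}\big)|y|^p\ge\frac{|y|^p}{6\Lambda}.$$

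Draw $x\sim\pi$ and $z\sim\boldsymbol\Pi(x,\cdot)$. Then $\mathbf E[u(x)\mid z]=v(z)$, so

$$\mathbf E\big[D(u(x),v(z))\big]=\|u\|_p^p-\|v\|_p^p\le2\cdot10^{-6}\,w^p/\Lambda .$$

Call $x$ *stuck* if $u(x)\neq0$ and, given $x$, the event $v(z)/u(x)>1/2$ has probability at least $0.999$. Let $u'$ be the restriction of $u$ to the nodes that are not stuck. The last two displays give $\|u'\|_p^p\le0.012\,w^p$. As $p\le2$, it follows that $\|u'\|_1\le w/8$.

Negating both $u$ and $v$ if necessary, assume $\pi(v>0)\le1/2$. The positive part of $u$ has norm $w/2$. Hence the stuck nodes with $u(x)\ge w/8$ contribute at least $w/4$ to $\sum_x\pi(x)u(x)$. Their values lie in $[w/8,2mw]$, which is covered by at most $2\Lambda$ intervals of the form $[y,2y)$. For one such interval, the set $A$ of stuck nodes with values in it satisfies

$$\sum_{x\in A}\pi(x)u(x)\ge\frac{w}{8\Lambda}.$$

Let $U=\{z:v(z)>y/2\}$. Property 1 holds because the nodes of $A$ are stuck.

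For Property 2, note first that $U\subseteq\{v>0\}$. The positive part of $v$ has norm at most $w/2$, so $\pi(U)\le w/y$. On the other hand, $\pi(A)\ge w/(16\Lambda y)$.

Property 3 follows from $\pi(x)|u(x)|\le\pi(x)+\boldsymbol\Pi^j(a,x)$. ∎

**Lemma B.2 (Detecting a Trap).** Let $0<\beta\le1/2$. Trap-Test$(x,\beta)$ makes $\tilde O(\sqrt{\beta m\tau}+\tau)$ queries in expectation. Moreover:

- if $t_{\rm rel}\le\tau$, it rejects with probability at most $m^{-10}$;
- if $\boldsymbol\Pi(x,U)\ge0.999$ for some $U$ with $\pi(U)\le\beta$, it rejects with probability at least $0.01$.

*Proof.* Every query in line 2 concerns an edge of the final set $F$ or one of its endpoints. That line therefore makes $O(q)$ distinct queries. Line 3 runs $\tilde O(\sqrt{\beta m/\tau}+1)$ walks of expected length $\tilde O(\tau)$. This gives the query bound.

Let $\nu$ be the distribution of an edge drawn in line 3.

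*Completeness.* Suppose $t_{\rm rel}\le\tau$. For all $j\ge T$ and all nodes $y,z$, the spectral decomposition gives
$$|\mathbf W^j(y,z)/\pi(z)-1|\le2m\,e^{-j/(2\tau)}\le0.01 .$$
Since $q\le m/2$, each block of $T+1$ steps in line 2 chooses an edge outside $F$ with probability at least $0.495$. A walk thus times out with probability at most $0.505^{20\Lambda}\le m^{-19}$.

Also, $\nu(F)\le1.01q/m\le0.505q/(\beta m)$. By Chernoff's bound, line 4 rejects with probability at most $e^{-50\Lambda}$. A union bound proves the first claim.

*Soundness.* Put
$$h(z)=\frac{\boldsymbol\Pi(x,z)}{\pi(z)},\qquad M=\frac{10}\beta,\qquad\bar h=\min\{h,M\}.$$
By reversibility, every edge $e$ satisfies

$$m\,\nu(e)=\frac12\sum_{y\in e}\sum_z(\mathbf W^T\boldsymbol\Pi)(y,z)\,h(z).\tag{6}$$

Let $e_i$ be the edge added by the $i$-th walk, and let $Y_i=\min\{M,\ m\nu(e_i)\}$. If that walk or an earlier one times out, set $Y_i=M$.

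Condition on the earlier walks, and assume that none timed out. Extend the $i$-th walk to an infinite lazy walk $X_0=x,X_1,\dots$. Let $\xi\le S$ be the step at which it chooses $e_i$ or times out. Given the history up to the choice of $e_i$, the node $X_\xi$ is a uniform endpoint of $e_i$. So (6) and the strong Markov property give
$$\mathbf E[Y_i]\ge\mathbf E\big[\bar h(X_{\xi+T+\Gamma})\big],$$
where $\Gamma$ is an independent geometric variable. Since $\Gamma$ is memoryless,

$$\mathbf E\big[\bar h(X_\Gamma)\big]\le\mathbf E\big[\bar h(X_{\xi+T+\Gamma})\big]+M\Pr(\Gamma<S+T)\le\mathbf E[Y_i]+\frac{0.02}\beta .$$

On the other hand, $\boldsymbol\Pi(x,z)/\bar h(z)\le\pi(z)+\boldsymbol\Pi(x,z)/M$. By Cauchy–Schwarz over $z\in U$,

$$\mathbf E\big[\bar h(X_\Gamma)\big]\ge\frac{\boldsymbol\Pi(x,U)^2}{\pi(U)+1/M}\ge\frac{0.9}\beta .$$

The average of $Y_1,\dots,Y_q$ therefore has mean at least $0.88/\beta$, and it never exceeds $10/\beta$. So it is at least $0.7/\beta$ with probability at least $0.018$.

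On that event, either a walk timed out and the test has rejected, or $\nu(F)\ge0.7q/(\beta m)$. In the second case, Chernoff's bound shows that line 4 rejects with probability at least $0.9$. ∎

**Lemma B.3 (Finding a Seed).** Suppose that $\pi(A)\ge\mu$, or that $\boldsymbol\Pi^j(a,A)\ge\mu$ for some $j<J$. Then a round of Mix-Test with parameter $\mu$ has a seed in $A$ with probability at least $1/3$.

*Proof.* In the second case, line 1 succeeds with probability at least $1-1/e$.

In the first case, let $E'$ be the set of edges that meet $A$. Then $|E'|\ge\mu m$. Because $G$ is simple, repeatedly removing a node of minimum degree orients $E'$ with all outdegrees at most $\sqrt{2|E'|}$.

Let $N_0$ be the size of the pool, and let $Y$ be its total outdegree. Then $\mathbf E[Y]=N_0|E'|/n$ and $\mathbf{Var}[Y]\le\sqrt{2|E'|}\,\mathbf E[Y]$. Since $n\le2m$, Chebyshev's inequality gives

$$\Pr\big(Y<\mathbf E[Y]/2\big)\le\frac{4\sqrt2\,n}{N_0\sqrt{|E'|}}\le\frac18 .$$

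By Markov's inequality, the total degree of the pool exceeds $16mN_0/n$ with probability at most $1/8$.

If neither event occurs, each draw in line 3 uses an edge of $E'$ with probability at least $\mu/32$. It then ends in $A$ with probability at least $1/2$. The round succeeds with probability at least $\frac34(1-1/e)>\frac13$. ∎

*Proof of Theorem 4.2.* At scale $\beta$, the pools cost $\tilde O(\sqrt{m/\beta})$ queries. There are $\tilde O(1/\beta)$ seeds, and each costs $\tilde O(\sqrt{\beta m\tau}+\tau)$ to draw and test. Summing over the scales gives the query bound.

For large $m$ there are at most $m^3$ calls to Trap-Test. Acceptance when $t_{\rm rel}\le\tau$ follows from Lemma B.2 and a union bound.

For rejection, take $j,A,U$ from Lemma B.1, and let $\beta$ be the smallest scale with $\beta\ge\pi(U)$.

- If $\beta$ is not the last scale, then $\pi(U)>\beta/2$. Property 2 gives $\pi(A)\ge\mu$.
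- If $\beta$ is the last scale, then $\beta\le\delta$. Property 3 gives $\max\{\pi(A),\boldsymbol\Pi^j(a,A)\}\ge\mu$.

By Lemmas B.2 and B.3, each round at this scale rejects with probability at least $1/300$. All $1000\Lambda$ rounds accept with probability at most $e^{-3\Lambda}\le m^{-3}$. ∎

## C Proof of Theorem 4.3

If Checked-ER stops in line 1, it is exact and makes $O(\Phi)$ queries. We may therefore assume that $m$ is large and $\Phi<m$. This implies $\tau<m$ and $\epsilon>m^{-2}$. Since $\rho=\tilde O(\sqrt\tau)$, we also have $m^{-2}\le\delta\le1/10$.

The first lemma needs no spectral assumption.

**Lemma C.1 (Truncation Error).** If $\|\boldsymbol\Pi^J\boldsymbol e_a-\pi\|_1\le\delta$ for both $a\in\{s,t\}$, then $0\le R(s,t)-\tilde R\le\epsilon/4$.

*Proof.* The definition of $\boldsymbol\Pi$ gives $\mathbf I-\boldsymbol\Pi=\frac{1-\alpha}{2\alpha}\mathbf L\mathbf D^{-1}\boldsymbol\Pi$. Telescoping, and using $\boldsymbol\chi^\top\mathbf L^+\mathbf L=\boldsymbol\chi^\top$, we obtain
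$$R(s,t)-\tilde R=\boldsymbol\chi^\top\mathbf L^+\boldsymbol\Pi^{2J}\boldsymbol\chi .$$

For vectors $\boldsymbol x,\boldsymbol z$ with zero sum, the expression $\boldsymbol x^\top\mathbf L^+\mathbf P\boldsymbol z=\boldsymbol x^\top\mathbf L^+\boldsymbol z-\boldsymbol x^\top\mathbf D^{-1}\boldsymbol z$ is symmetric in $\boldsymbol x$ and $\boldsymbol z$. So $\mathbf P$ and $\boldsymbol\Pi$ are self-adjoint for the form $\mathbf L^+$ on such vectors, and

$$R(s,t)-\tilde R=\boldsymbol y^\top\mathbf L^+\boldsymbol y\ge0,\qquad\boldsymbol y=\boldsymbol\Pi^J\boldsymbol\chi,\qquad\|\boldsymbol y\|_1\le2\delta .$$

A walk with kernel $\boldsymbol\Pi^J$ takes more than $10\Lambda J/\alpha$ steps with probability at most $Je^{-10\Lambda}$. By Lemma 2.3, it ends farther than $\rho$ from its start with probability at most $(J+4m)e^{-10\Lambda}\le m^{-8}$.

Since $\|\boldsymbol y\|_1\le1$, the balls of radius $\rho$ around $s$ and $t$ must meet. Both balls then lie within distance $3\rho$ of $s$. Write $\boldsymbol y=\sum_v\boldsymbol y(v)(\boldsymbol e_v-\boldsymbol e_s)$. The triangle inequality and (E1) give

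$$\sqrt{\boldsymbol y^\top\mathbf L^+\boldsymbol y}\le\sum_v|\boldsymbol y(v)|\sqrt{\mathrm{dist}(s,v)}\le2\delta\sqrt{3\rho}+2m^{-8}\sqrt n\le\frac{\sqrt\epsilon}2 .\qquad∎$$

*Proof of Lemma 2.4.* Start with $\boldsymbol p=0$ and $\boldsymbol r=\boldsymbol x$. While some node $u$ has $y=\boldsymbol r(u)>\theta d(u)$, add $\alpha y$ to $\boldsymbol p(u)$ and replace $\boldsymbol r$ by $\boldsymbol r-y\boldsymbol e_u+(1-\alpha)y\mathbf W\boldsymbol e_u$.

The invariant is preserved because $\boldsymbol\Pi=\alpha\mathbf I+(1-\alpha)\boldsymbol\Pi\mathbf W$. Each push lowers $\|\boldsymbol r\|_1$ by at least $\alpha\theta$, so the process ends. By laziness, a node that has been pushed keeps residue at least $(1-\alpha)\theta d(u)/2$ from then on. The pushed nodes therefore have total degree $O(1/\theta)$. Only their adjacency lists and the degrees of their neighbors are queried. ∎

**Lemma C.2 (Bidirectional Estimation, following [4]).** On every connected graph, $\tilde R$ can be estimated within $\epsilon/2$, with probability at least $1-m^{-3}$, using $\tilde O(\tau/\epsilon^{2/3})$ expected queries.

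*Proof.* Let $\theta=\alpha\epsilon^{2/3}$ and $a\in\{s,t\}$. Starting from $\boldsymbol p_0=\boldsymbol e_a$, apply Lemma 2.4 repeatedly to obtain $\boldsymbol\Pi\boldsymbol p_{i-1}=\boldsymbol p_i+\boldsymbol\Pi\boldsymbol r_i$ for $1\le i\le2J$. This takes $O(J/\theta)$ queries. By induction,
$$\boldsymbol\Pi^j\boldsymbol e_a=\boldsymbol p_j+\sum_{i=1}^j\boldsymbol\Pi^{j-i+1}\boldsymbol r_i .$$

Thus $\tilde R$ is a known number plus at most $16J^2$ terms, each with a coefficient of modulus at most $1/(2\alpha)$. By reversibility, each term has the form

$$\frac{(\boldsymbol\Pi^h\boldsymbol r_i)(c)}{d(c)}=\mathbf E_{v\sim\boldsymbol\Pi^h(c,\cdot)}\left[\frac{\boldsymbol r_i(v)}{d(v)}\right],\qquad c\in\{s,t\},\quad h\le2J .$$

The sampled variable lies in $[0,\theta]$. By Hoeffding's inequality, $\tilde O(\epsilon^{-2/3})$ walks estimate all the terms within $\alpha\epsilon/(16J^2)$, with the required probability. Each walk has expected length $\tilde O(\tau)$. ∎

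*Proof of Theorem 4.3.* If the hypothesis of Lemma C.1 fails, the algorithm returns $\bot$ with probability at least $1-m^{-3}$, by Theorem 4.2. If it holds, Lemmas C.1 and C.2 show that a number with error above $3\epsilon/4$ is returned with probability at most $m^{-3}$. This proves soundness.

If $t_{\rm rel}\le\tau$, the algorithm returns $\bot$ with probability at most $2m^{-3}$. Together with soundness, this gives an accurate number with probability at least $1-3m^{-3}$.

Finally, $1/\delta=\tilde O(\tau^{1/4}\epsilon^{-1/2})$. Let $Q=m^{1/2}\tau^{5/8}\epsilon^{-1/4}$, which is less than $m$. The two tests cost $\tilde O(Q+Q^2/m)=\tilde O(Q)$ queries. Adding the cost in Lemma C.2 gives $\tilde O(\Phi)$. ∎

## D Proof of Corollary 4.4

The remaining ingredient is the lower bound of [4] under a promise. We give a short proof in our query model. Like theirs, it uses hidden edge swaps.

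**Lemma D.1 (Cost under a Promise, [4]).** For $m,\tau$ above an absolute constant and $0<\epsilon\le1$, every checked estimator has cost $\Omega(\min\{m,\ \tau/\epsilon^{2/3}\})$.

*Proof.* Let $h$ be the largest integer with $Ch^2\le\min\{\tau,m\}$, where $C\ge10^4$ is a large constant. Let $k=\lfloor\min\{m/h^2,\ \epsilon^{-2/3}\}\rfloor$. If $k<10^4$, then $\epsilon=\Omega(1)$ and Theorem 4.1 implies the claim. Assume $k\ge10^4$.

*Construction.* Place $k$ units between $s$ and $t$. A unit consists of two rooted copies of the clique $K_h$, with one root joined to $s$ and the other to $t$.

Each unit is *active* independently with probability $p$. In an active unit, choose one of the $M=\binom{h-1}2$ pairs $\{a,b\}$ of nonroot nodes uniformly. Replace its two copies $ab$ and $a'b'$ by $ab'$ and $a'b$, keeping positions in the adjacency lists. The graph has at most $kh^2\le m$ edges.

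By symmetry, all active units have the same conductance $\kappa\in[1/5,1/2]$. With $y$ active units, $R(s,t)=1/(\kappa y)$.

*Relaxation time.* Suppose $y\ge k/4$, so that $R(s,t)=O(1/k)$. Every node is within distance two of $s$ or $t$ inside its unit. By (E1),
$$\sum_vd(v)(f(v)-f(s))^2=O(h^2)\big(\mathcal E(f)+k(f(s)-f(t))^2\big)=O(h^2)\,\mathcal E(f).$$
Hence $t_{\rm rel}\le\tau$ when $C$ is large.

*Two cases.* Take $p=\frac12\pm10/\sqrt k$. In either case, $|y-pk|\le5\sqrt k$ with probability at least $0.99$. On these events $y\ge k/4$, and the resistances in the two cases differ by at least $20k^{-3/2}\ge2\epsilon$. An estimator of cost $\bar q$, stopped after $100\bar q$ queries, therefore identifies $p$ with probability at least $0.64$.

*Information per query.* Each query tests at most one pair in one unit for being swapped. After $j$ negative tests in a unit, a new test is positive with probability $p/(M-pj)$. After a positive test, the unit is fully known.

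For both values of $p$, this probability lies in $[0.4/M,\ 1.5/M]$, and the two values differ by $O(1/(M\sqrt k))$. Each query thus contributes $O(1/(Mk))$ to the Kullback–Leibler divergence between the transcripts. By the chain rule and Pinsker's inequality, $\bar q=\Omega(Mk)=\Omega(\min\{m,\ \tau/\epsilon^{2/3}\})$. ∎

*Proof of Corollary 4.4.* Part 1 follows from Theorem 4.1, Lemma D.1 and Theorem 4.3.

For part 2, run Checked-ER with $\tau=1,2,4,\dots$ until it returns a number. This happens at the latest when $\tau\ge m$. Graphs of constant size are solved exactly. On the others, some run returns a wrong number with probability at most $(\log_2m+2)/m^2\le1/m$.

The runs up to and including the first one with $\tau\ge t_{\rm rel}$ cost $\tilde O(\Phi(m,t_{\rm rel},\epsilon))$ expected queries in total. Later runs take place with probability at most $m^{-2}$, and then cost $\tilde O(m)$ in expectation. ∎
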